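# A SECOND-MOMENT CRITERION FOR THE GAUSSIAN NOISE SENSITIVITY OF CONVEX SETS AND CONFIDENCE BANDS

Claude

*Autonomous unpublished manuscript*

AMS 2020 Subject Classification: Primary 60E15, secondary 62G15, 62G07, 52A20

Key Words and Phrases: Noise sensitivity, convex set, Wiener chaos, confidence band, cross-validation.

## ABSTRACT

In the Gaussian model, the coverage event of a band about a linear estimator is a convex set. It is shown that a sequence of convex sets, in any dimensions, is Gaussian noise sensitive if and only if it is asymptotically uncorrelated with all polynomials of degree at most two. This convex counterpart of the Benjamini–Kalai–Schramm theorem comes with a dimension-free bound, and it also holds for convex functions. Hence, in the Gaussian model, a coverage event is asymptotically independent of every decision based on a fixed proper fraction of the data exactly when it is asymptotically independent of the sign of every quadratic statistic. The moment criterion carries over to independent samples under a standard condition for the high-dimensional central limit theorem.

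## 1. INTRODUCTION

Suppose that $X_1,\ldots,X_n$ are independent with an unknown density $f$, which is estimated by

$$\hat f(x,h)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big).\tag{1.1}$$

Marron (1983) studied this estimator in the uniform norm when $h$ is chosen by cross-validation. The working form of a uniform error statement is a confidence band, such as that of Bickel and Rosenblatt (1973), whose coverage of $E\hat f(\cdot,h)$ is computed with $h$ held fixed. It must then be asked whether the coverage is disturbed by a data-based choice of $h$.

The usual responses are precautionary. Giné and Nickl (2010) split the sample. Chernozhukov, Chetverikov and Kato (2014), and for pointwise intervals Armstrong and Kolesár (2018), use a critical value which serves all candidate bandwidths at once. In this paper a condition is found which is necessary and sufficient for a coverage event to be unaffected by wide classes of data-based choices.

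The problem is clearest in the Gaussian model $Y=\theta+\xi$, where $\xi$ is standard normal in $\mathbb R^d$. A band of nonrandom width about a linear estimator covers its target when $\xi$ falls in a certain convex set $C$. With $\xi'$ an independent copy of $\xi$, put

$$\xi_\rho=\rho\xi+(1-\rho^2)^{1/2}\xi',\qquad \Gamma_\rho(F)=\operatorname{Cov}(F(\xi),F(\xi_\rho)).\tag{1.2}$$

The vector $\xi_\rho$ is the standardized noise in a subsample containing a fraction $\rho^2$ of the data. Sets will be identified with their indicators. A sequence $C_n$ is called "noise sensitive" if $\Gamma_\rho(C_n)\to0$ for each $\rho\in(0,1)$. This says that no fixed proper fraction of the data, however it is used, can predict whether the band will cover.

One kind of predictor is a polynomial of degree two. The least squares cross-validation score of a linear smoother $AY$ is of this kind, since in the Gaussian model it takes the form $\|AY\|^2-2Y^TAY+2\operatorname{tr}A$. The main result is that, for convex sets, if no polynomial of degree two is correlated with coverage, then no function of the subsample is correlated with it.

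The closest earlier result is the theorem of Benjamini, Kalai and Schramm (1999), made quantitative by Keller and Kindler (2013). It implies that monotone Boolean functions are noise sensitive exactly when their linear parts vanish asymptotically. Keller, Mossel and Sen (2014) gave a Gaussian version in terms of geometric influences. For sets which are not monotone, their condition is only sufficient, and it depends on the coordinate system. Chatterjee (2014) relates the variance of a Gaussian maximum to the instability of its location, which is a different property from (1.2). The analogy between monotone functions and symmetric convex sets, with degree two in place of degree one, has been developed by De, Nadimpalli and Servedio (2022a, 2022b). A characterization of noise sensitivity on the convex side does not appear to have been available.

## 2. ASSUMPTIONS AND THEOREMS

For vectors, matrices and tensors, $\|\cdot\|$ is the square root of the sum of the squared entries, and $\langle\cdot,\cdot\rangle$ is the corresponding inner product. For a square integrable function $F$, define

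$$\Delta(F)^2=\|E[F(\xi)\xi]\|^2+\tfrac12\|E[F(\xi)(\xi\xi^T-I)]\|^2.\tag{2.1}$$

Thus $\Delta(F)$ is the largest covariance of $F(\xi)$ with a polynomial of degree at most two and variance one. It will be assumed that $F:\mathbb R^d\to\mathbb R$ satisfies one of the following:

(F.1) $F$ is log-concave and $0\le F\le1$,

(F.2) $F$ is convex and $\operatorname{Var}F(\xi)\le1$.

The indicator of any convex set satisfies (F.1). No symmetry is required.

**Theorem 1:** There is an absolute constant $c>0$ with the following property. Assume (F.1) or (F.2), and let $\Delta=\Delta(F)$. Then for every $d$ and every $\rho\in(0,1)$,

$$\rho^2\Delta^2\ \le\ \Gamma_\rho(F)\ \le\ \Delta^{1/2}+\rho^{\,c(\log(1/\Delta))^{1/5}}.\tag{2.2}$$

In particular, convex sets $C_n\subset\mathbb R^{d_n}$ are noise sensitive if and only if $\Delta(C_n)\to0$.

The right side of (2.2) is read as $0$ when $\Delta=0$. The inequality passes to $L^2$ limits, so it also applies to bands over countably many points in the white noise model. The exponent $1/5$ is not claimed to be best possible.

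Case (F.2) includes every standardized maximum of finitely many Gaussian variables. As a further example, let $V$ be a norm invariant under an irreducible group of orthogonal maps. Then $E[V(\xi)(\xi\xi^T-I)]$ is a scalar matrix with trace $EV$, so $\Delta(V)^2=(EV)^2/2d$. Hence, along a sequence of such norms, $V(\xi)$ and $V(\xi_\rho)$ become uncorrelated exactly when $d\operatorname{Var}V/(EV)^2\to\infty$.

Say that $C_n$ is "asymptotically independent" of a class $\mathcal B_n$ of events if

$$\sup_{B\in\mathcal B_n}\big|P[\{\xi\in C_n\}\cap B]-P[\xi\in C_n]P[B]\big|\to0.$$

**Theorem 2:** For convex sets $C_n\subset\mathbb R^{d_n}$, the following are equivalent.

(a) $\Delta(C_n)\to0$.

(b) $C_n$ is asymptotically independent of the events $\{Q(\xi)>0\}$, where $Q$ is a polynomial of degree at most two.

(c) For all fixed $J$ and $D$, $C_n$ is asymptotically independent of the events determined by the signs of $J$ polynomials in $\xi$ of degree at most $D$.

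(d) For some $\rho\in(0,1)$, $C_n$ is asymptotically independent of all events determined by $\xi_\rho$.

(e) The statement in (d) holds for every $\rho\in(0,1)$.

Suppose, for instance, that one of a fixed number of bands is to be reported, and that each has coverage $1-\alpha$ and satisfies (a). The choice may be made by least squares cross-validation on all the data, or by any rule applied to 99% of the data. In either case the reported band has limiting coverage $1-\alpha$, uniformly in $\theta$. If (a) fails for a band, its conditional coverage is disturbed by some single quadratic comparison.

Now return to independent observations. Let $g_1,\ldots,g_N$, where $N\ge3$, be functions which may depend on $n$, and assume:

(g.1) $Eg_j(X_1)=0$, $Eg_j(X_1)^2=1$ and $|g_j|\le B_n$ for every $j$.

Given $u>0$, define the coverage event

$$\mathcal E=\Big\{\max_{j\le N}\Big|n^{-1/2}\sum_{i=1}^ng_j(X_i)\Big|\le u\Big\}.$$

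Choose unit vectors $v_j$ with $\langle v_j,v_l\rangle=Eg_j(X_1)g_l(X_1)$, and put

$$C=\{x:\max_j|\langle v_j,x\rangle|\le u\},\qquad \bar r^2=N^{-2}\sum_{j,l}\langle v_j,v_l\rangle^2,\qquad \epsilon_n=\Big(\frac{B_n^2\log^7(Nn)}n\Big)^{1/6}.$$

**Theorem 3:** Assume (g.1) and $\epsilon_n\to0$. Fix $t\in(0,1)$ and let $n'=\lfloor tn\rfloor$. Then

$$\operatorname{Var}P[\mathcal E\mid X_1,\ldots,X_{n'}]=\Gamma_{n'/n}(C)+O(\epsilon_n),\tag{2.3}$$

with a constant depending only on $t$. This variance tends to zero if and only if $\Delta(C)\to0$. Moreover, with $\varphi$ the standard normal density,

$$\Delta(C)\le2N\varphi(u)\,(u\bar r+\bar r^{1/2}).\tag{2.4}$$

Let $N\to\infty$ and let $u$ be the Bonferroni value at level $\alpha$. Then $2N\varphi(u)\sim\alpha u$ and $u^2\sim2\log N$, so $\bar r\log N\to0$ is sufficient. This is an averaged form of the condition of Berman (1964), with no restriction on individual correlations.

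The order $1/\log N$ cannot be enlarged. If all off-diagonal correlations equal $\gamma/\log N$, with $\gamma>0$, the Gaussian coverage given the common factor $G$ tends to $\exp\{-\alpha e^{-\gamma}\cosh(\sqrt{2\gamma}\,G)\}$. Hence (b) fails for $Q=G^2-1$.

An illustration for (1.1) is given at the end of Section 5. For independent samples, the results concern rules which use a fraction of the sample. Cross-validation on the whole sample is covered only in the Gaussian model.

## 3. PROOF OF THEOREM 1

Write $F=\sum_{j\ge0}F_j$, where $F_j$ lies in the $j$th Wiener chaos, the span of the Hermite polynomials of total degree $j$. For a random array $A$, let $\|A\|_q=(E\|A\|^q)^{1/q}$. Put $\mu=EF$ and $w_j=\|F_j\|_2$. Then

$$\Gamma_\rho(F)=\sum_{j\ge1}\rho^jw_j^2,\qquad \Delta^2=w_1^2+w_2^2,\qquad \sum_{j\ge1}w_j^2\le1.\tag{3.1}$$

The lower bound in (2.2) is now immediate.

For a symmetric matrix, write $A=A_+-A_-$ for its spectral decomposition into positive and negative parts. The upper bound rests on the fact that a chaos of degree three or more is never nearly convex, whatever the dimension.

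**Lemma 1.1:** There is an absolute constant $c_0>0$ such that, for every $d$, every $k\ge3$ and every $V$ in the $k$th chaos,

$$\|(\nabla^2V)_-\|_2\ge e^{-c_0k^3}\|\nabla^2V\|_2.$$

It is essential here that the matrix is a Hessian. The matrix $(\xi\xi^T-I)/d$ has entries in the second chaos and norm about $1$, while its negative part has norm at most $d^{-1/2}$. This example also shows why the hypercontractive argument for monotone functions, which uses the signs of the first derivatives, does not extend to positive semidefinite second derivatives.

**Lemma 1.2:** Let $0<r\le1/6$ and $b_j=r^jw_j$. Under (F.1) with $\mu>0$, for every $k\ge3$,

$$e^{-c_0k^3}b_k\le\sum_{j\ge1,\ j\ne k}jb_j+\frac2\mu\Big(\sum_{j\ge1}3^jb_j\Big)^2.\tag{3.2}$$

Under (F.2), the same holds without the last term.

The theorem will first be deduced from Lemma 1.2. Only the inequalities $w_1,w_2\le\Delta$ will be used, so the case $\Delta=0$ follows by a passage to the limit. The case $\Delta=1$ is trivial. Under (F.1) it may be supposed that $\mu\ge\Delta^{1/2}$, since otherwise $\Gamma_\rho(F)\le EF^2\le\mu<\Delta^{1/2}$.

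Define

$$L=\log(1/\Delta),\qquad c_1=c_0+1,\qquad m=\lfloor(L/4c_1)^{1/5}\rfloor,\qquad D=c_1m^3.$$

Note that $Dm^2\le L/4$. It is claimed that, if $m\ge4$,

$$w_j\le\Delta^{1-2j/m}\qquad\text{for }1\le j\le m.\tag{3.3}$$

Suppose (3.3) is false. The function $s\mapsto\max_{1\le j\le m}w_je^{-sj+Dj^2}$ is continuous, tends to zero as $s\to\infty$, and exceeds $\Delta$ at $s=2L/m$. So it equals $\Delta$ at some $s>2L/m$. Let $k$ attain the maximum there. Since $s>Dk$, it follows that $w_k>\Delta$, and hence $k\ge3$.

Take $r=e^{-s+2Dk}$. Then $r\le e^{-3L/(2m)}$. Since $L/m\ge4m^4$, this gives $3r\le e^{-5L/(4m)}\le1/2$. For $j\le m$,

$$b_j\le\Delta e^{Dk^2-D(j-k)^2},$$

with equality at $j=k$. Therefore

$$\Delta\le b_k\le\Delta^{3/4},\qquad b_j\le e^{-D}b_k\quad(j\le m,\ j\ne k).$$

The remaining terms satisfy

$$\sum_{j>m}3^jb_j\le(3r)^m\le\Delta^{5/4}\le e^{-D}b_k.$$

Under (F.1), also $b_k/\mu\le\Delta^{1/4}\le e^{-D}$. Dividing (3.2) by $b_k$ now yields

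$$e^{-c_0m^3}\le(m^2+1+2\cdot9^{m+1})\,e^{-c_1m^3},$$

which is false for $m\ge4$. This proves (3.3).

It follows that $\sum_{1\le j\le m/4}w_j^2\le m\Delta\le\Delta^{1/2}$. When $m<4$ the sum is empty. Put $c=(4c_1)^{-1/5}/4$. Every integer $j>m/4$ exceeds $cL^{1/5}$, so (2.2) follows from (3.1). It remains to prove the two lemmas.

### Proof of Lemma 1.1

For a tensor $\phi$ of order $l$, not necessarily symmetric, let

$$I_l(\phi)=\sum\phi_{i_1\cdots i_l}:\!\xi_{i_1}\cdots\xi_{i_l}\!:\,,$$

where the colons denote the Wick product. Two standard facts will be used (see Janson (1997), Chapter 3).

- $E[I_l(\phi)I_l(\phi')]$ is $l!$ times the inner product of the symmetrizations of $\phi$ and $\phi'$. Different orders are orthogonal.
- $I_l(\phi)I_{l'}(\phi')$ is a sum over all partial pairings of the index positions of $\phi$ with those of $\phi'$. A pairing with $s$ pairs contributes $I_{l+l'-2s}$ of the tensor obtained from $\phi\otimes\phi'$ by contracting the paired positions.

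By scaling, let $V=I_k(\psi)$, where $\psi$ is symmetric and $\|\psi\|=1$. Then $\nabla^2V=k(k-1)H$, where $H_{ij}=I_{k-2}(\psi_{ij\,\cdot})$ and $\|H\|_2^2=(k-2)!$. The quantity to be bounded below is

$$\delta=\|H_-\|_2/\|H\|_2\le1.$$

Call the index positions $1,\ldots,k$ "slots". If $\phi$ is a tensor and $R$ is a subset of its slots, let $\phi[R]$ be the matrix whose rows are indexed by the slots in $R$ and whose columns are indexed by the others. A "cut" is a set $S\subset\{1,\ldots,k\}$ with $1\in S$ and $2\notin S$. It is "balanced" if $|S|=k/2$. There are $J=2^{k-2}$ cuts. For any set $R$ of slots, define

$$\eta=2^{-k},\qquad \lambda_R=\eta^{(|R|-k/2)^2}.\tag{3.4}$$

Note that $\lambda_R=\lambda_{R^c}$ and $2^{-k^3/4}\le\lambda_R\le1$.

The tensor $\psi$ will be split into one piece for each cut. Near convexity makes the unbalanced pieces small, and the symmetry of $\psi$ then makes the balanced pieces small. Splittings of this type arise in noncommutative Khintchine inequalities (Haagerup and Pisier (1993)), and the factored form of an optimal splitting into two pieces was used by Cadilhac (2019). The weights (3.4) imitate the uncrossing of minimum cuts in Gomory and Hu (1961).

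**Lemma 1.1.1:** There is a splitting $\psi=\sum_S\zeta_S$, indexed by the cuts, with the following properties. Let

$$\zeta_S=\sum_a\sigma_a\,p_a\otimes q_a,\qquad\sigma_a>0,$$

be a singular value decomposition of $\zeta_S[S]$, so that the $p_a$ are orthonormal tensors on $S$ and the $q_a$ are orthonormal tensors on $S^c$. Then

$$\sum_ap_a[R]\,p_a[R]^T\preceq(\lambda_R/\lambda_S)^2I\qquad\text{if }1\in R\subseteq S,\tag{3.5}$$

$$\sum_aq_a[R]\,q_a[R]^T\preceq(\lambda_R/\lambda_S)^2I\qquad\text{if }2\in R\subseteq S^c.\tag{3.6}$$

Furthermore, $\langle\zeta_S,\zeta_{S'}\rangle\ge0$ whenever $S\subseteq S'$.

Put $z_S=\|\zeta_S\|=(\sum_a\sigma_a^2)^{1/2}$. Let $\Sigma$ be the sum of all the $z_S$, and let $\Sigma'$ be their sum over the unbalanced cuts.

**Lemma 1.1.2:** For every cut, $\langle\psi,\zeta_S\rangle\ge z_S(z_S-\eta^2\Sigma)$.

**Lemma 1.1.3:** For a balanced cut, $\langle\psi,\zeta_S\rangle\le z_S(\eta^2\Sigma+\Sigma')$.

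**Lemma 1.1.4:** For an unbalanced cut, $\langle\psi,\zeta_S\rangle\le2B\delta^{1/2}z_S$, where $B=(2k^2)^k2^{k^3/4}$.

By Lemmas 1.1.2 and 1.1.4, $\Sigma'\le J(\eta^2\Sigma+2B\delta^{1/2})$. By Lemmas 1.1.2 and 1.1.3, $z_S\le2\eta^2\Sigma+\Sigma'$ for each balanced cut. Since $J\eta=1/4$,

$$\Sigma\le2J\Sigma'+2J\eta^2\Sigma\le\Sigma/4+4J^2B\delta^{1/2}.$$

But $\Sigma\ge\|\psi\|=1$. Hence $\delta\ge(4^kB)^{-2}$, which gives Lemma 1.1.

The proofs of Lemmas 1.1.2 and 1.1.3 both use the following estimate, so it is proved first.

**Lemma 1.1.5:** Let $R_1,R_2,R_3,R_4$ partition the slots. Let $\zeta=\sum_a\sigma_ap_a\otimes q_a$ and $\zeta'=\sum_b\sigma'_bp'_b\otimes q'_b$ be singular value decompositions, with $p_a$ on $R_1\cup R_2$ and $p'_b$ on $R_1\cup R_3$. If

$$\sum_aq_a[R_4]\,q_a[R_4]^T\preceq\kappa^2I,\qquad\sum_bp'_b[R_1]\,p'_b[R_1]^T\preceq\kappa'^2I,$$

then $|\langle\zeta,\zeta'\rangle|\le\kappa\kappa'\|\zeta\|\,\|\zeta'\|$.

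### Proof of Lemma 1.1.5

Let $i_l$ be the multi-index belonging to $R_l$. Then $\langle\zeta,\zeta'\rangle=\langle A,A'\rangle$, where

$$A(a,b,i_2,i_3)=\sum_{i_1}\sigma_a\,p_a(i_1,i_2)\,p'_b(i_1,i_3),$$

$$A'(a,b,i_2,i_3)=\sum_{i_4}\sigma'_b\,q'_b(i_2,i_4)\,q_a(i_3,i_4).$$

For fixed $a$ and $i_2$, the second hypothesis gives

$$\sum_{b,i_3}A(a,b,i_2,i_3)^2\le\kappa'^2\sigma_a^2\sum_{i_1}p_a(i_1,i_2)^2.$$

Summing over $a$ and $i_2$ yields $\|A\|\le\kappa'\|\zeta\|$. In the same way the first hypothesis yields $\|A'\|\le\kappa\|\zeta'\|$. The Schwarz inequality finishes the proof.

### Proof of Lemma 1.1.1

On the space of all tensors of order $k$, consider the norm

$$\nu(\phi)=\max_S\|\phi[S]\|_{\rm op}/\lambda_S.$$

The dual norm of $\psi$ is the minimum of $\sum_S\lambda_S\|\zeta_S[S]\|_*$ over all splittings $\psi=\sum_S\zeta_S$, where $\|\cdot\|_*$ is the sum of the singular values. Take a minimizing splitting, and take $Z$ with $\nu(Z)\le1$ at which the dual norm is attained. Then

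$$\sum_S\langle Z,\zeta_S\rangle=\sum_S\lambda_S\|\zeta_S[S]\|_*.$$

No term on the left exceeds the corresponding term on the right, so the terms are equal. It follows that $p_a^TZ[S]q_a=\lambda_S$ for every $S$ and $a$. Since $\|Z[S]\|_{\rm op}\le\lambda_S$,

$$Z[S]q_a=\lambda_Sp_a,\qquad Z[S]^Tp_a=\lambda_Sq_a.\tag{3.7}$$

Thus the $p_a$ are orthonormal eigenvectors of $Z[S]Z[S]^T$, and

$$\lambda_S^2\sum_ap_ap_a^T\preceq Z[S]Z[S]^T.$$

Take the partial trace over the slots in $S\setminus R$. This operation preserves the order $\preceq$, and it sends the right side to $Z[R]Z[R]^T$. As $R$ is itself a cut, that matrix is at most $\lambda_R^2I$. This gives (3.5). The proof of (3.6) is the same, because there $R^c$ is a cut and $\lambda_{R^c}=\lambda_R$.

Finally let $S\subseteq S'$, and use primes for the decomposition of $\zeta_{S'}$. By (3.7), $\lambda_S\zeta_S$ is obtained from $Z$ by applying $\alpha=\sum_a\sigma_ap_ap_a^T$ to the slots in $S$. Likewise $\lambda_{S'}\zeta_{S'}$ is obtained by applying $\beta=\sum_b\sigma'_bq'_bq_b'^T$ to the slots outside $S'$. These two sets of slots are disjoint, and $\alpha,\beta\succeq0$. Hence

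$$\lambda_S\lambda_{S'}\langle\zeta_S,\zeta_{S'}\rangle=\langle Z,(\alpha\otimes I\otimes\beta)Z\rangle\ge0.$$

### Proof of Lemma 1.1.2

Expand $\langle\psi,\zeta_S\rangle=z_S^2+\sum_{S'\ne S}\langle\zeta_S,\zeta_{S'}\rangle$. If one of $S,S'$ contains the other, the term is nonnegative. Otherwise set

$$R_1=S\cap S',\quad R_2=S\setminus S',\quad R_3=S'\setminus S,\quad R_4=(S\cup S')^c.\tag{3.8}$$

Here $1\in R_1$ and $2\in R_4$. By (3.5) and (3.6), Lemma 1.1.5 applies with

$$\kappa\kappa'=\frac{\lambda_{S\cup S'}\,\lambda_{S\cap S'}}{\lambda_S\,\lambda_{S'}}=\eta^{2|R_2||R_3|}\le\eta^2.$$

So the term is at least $-\eta^2z_Sz_{S'}$, and the lemma follows.

### Proof of Lemma 1.1.3

Here $k$ is even and $|S|\ge2$. Also $\lambda_S=1$, while $\lambda_R\le\eta$ whenever $|R|<k/2$. Choose $j\in S$ with $j\ne1$, and let $\tau$ interchange the slots $2$ and $j$. Since $\psi$ is symmetric,

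$$\langle\psi,\zeta_S\rangle=\sum_T\langle\zeta_S,\tau\zeta_T\rangle.$$

The unbalanced cuts $T$ contribute at most $z_S\Sigma'$.

Let $T$ be balanced, and put $S'=\tau(T)$, so that $1\in S'$ and $j\notin S'$. Write $\tau\zeta_T=\sum_b\sigma'_bp'_b\otimes q'_b$, with $p'_b$ on $S'$. These tensors satisfy (3.5) and (3.6) for $S'$, with $j$ in the role of slot $2$.

Define $R_1,\ldots,R_4$ by (3.8). Then $1\in R_1$ and $j\in R_2$. Balance gives $|R_3|=|R_2|$ and $|R_4|=|R_1|$, so each of the four sets is nonempty and has fewer than $k/2$ elements. Slot $2$ lies in $R_4$ or in $R_3$.

If $2\in R_4$, use (3.6) for $q_a[R_4]$ and (3.5) for $p'_b[R_1]$. Lemma 1.1.5 then applies with $\kappa=\kappa'=\eta$.

If $2\in R_3$, use (3.6) for both $q_a[R_3]$ and $q'_b[R_2]$. Lemma 1.1.5 again applies with $\kappa=\kappa'=\eta$, after interchanging $p'_b$ with $q'_b$, $R_1$ with $R_2$, and $R_3$ with $R_4$.

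In both cases $|\langle\zeta_S,\tau\zeta_T\rangle|\le\eta^2z_Sz_T$. Summation over $T$ proves the lemma.

### Proof of Lemma 1.1.4

Let $l=|S|$. Define random vectors $U_a,W_a$ in $\mathbb R^d$ by

$$(U_a)_i=I_{l-1}(p_a(i,\cdot)),\qquad(W_a)_j=I_{k-l-1}(q_a(j,\cdot)),$$

where $i$ occupies slot $1$ and $j$ occupies slot $2$. In the product $(U_a)_i(W_a)_j$, only the empty pairing gives a term of order $k-2$. By the symmetry of $\psi$,

$$(k-2)!\,\langle\psi,\zeta_S\rangle=E\sum_a\sigma_aU_a^THW_a.\tag{3.9}$$

Put $G=\sum_a\sigma_aU_aU_a^T$ and $G'=\sum_a\sigma_aW_aW_a^T$. It will be shown that

$$\|G\|_2\le Bz_S,\qquad\|G'\|_2\le Bz_S.\tag{3.10}$$

For $1\in R\subseteq S$, let $M_R$ be the matrix formed by placing the blocks $\sigma_a^{1/2}p_a[R]$ side by side. The matrices $\pi_a=p_a[R]p_a[R]^T$ are positive semidefinite with trace one. So the numbers $\langle\pi_a,\pi_b\rangle$ are nonnegative, and by (3.5) their sum over $b$ is at most $\lambda_S^{-2}$. Using $2\sigma_a\sigma_b\le\sigma_a^2+\sigma_b^2$,

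$$\|M_RM_R^T\|^2=\sum_{a,b}\sigma_a\sigma_b\langle\pi_a,\pi_b\rangle\le\lambda_S^{-2}z_S^2.\tag{3.11}$$

Now expand $G$ by the product formula. Consider a pairing which leaves unpaired the slots $R$ of the first factor and the slots $R'$ of the second. Both sets contain slot $1$. Its coefficient tensor is $M_RM_{R'}^T$, with the columns of $M_{R'}$ permuted according to the pairing. By (3.11),

$$\|M_RM_{R'}^T\|^2=\langle M_R^TM_R,\,M_{R'}^TM_{R'}\rangle\le\|M_RM_R^T\|\,\|M_{R'}M_{R'}^T\|\le\lambda_S^{-2}z_S^2.$$

There are at most $k^k$ pairings. Each contributes at most $\sqrt{(2k)!}\,\lambda_S^{-1}z_S\le(2k)^k2^{k^3/4}z_S$ to $\|G\|_2$. This proves the first half of (3.10). The second half follows in the same way from (3.6).

Let $\omega=Bz_S\|H\|_2$. By (3.10), $E\langle H_+,G\rangle\le\omega$ and $E\langle H_-,G\rangle\le\delta\omega$, and the same bounds hold for $G'$. The degrees of $G$ and $G'$ are at most $2l-2$ and $2(k-l)-2$. Because the cut is unbalanced, one of these numbers is less than $k-2$. Suppose it is the first, the other case being symmetric. Then $E\langle H,G\rangle=0$, so

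$$E\langle H_+,G\rangle=E\langle H_-,G\rangle\le\delta\omega.$$

By the Schwarz inequality,

$$\Big|E\sum_a\sigma_aU_a^TH_\pm W_a\Big|\le\big(E\langle H_\pm,G\rangle\,E\langle H_\pm,G'\rangle\big)^{1/2}.$$

Hence the right side of (3.9) is at most $(\delta^{1/2}+\delta)\omega$. Since $\delta\le1$ and $\|H\|_2\le(k-2)!$, Lemma 1.1.4 follows, and with it Lemma 1.1.

### Proof of Lemma 1.2

Define the smooth function

$$g(x)=EF(rx+(1-r^2)^{1/2}\xi)=\sum_{j\ge0}r^jF_j(x).$$

Recall that $\|\nabla F_j\|_2^2=jw_j^2$ and $\|\nabla^2F_j\|_2^2=j(j-1)w_j^2$. The quantities $\|A_+\|$ and $\|A_-\|$ are the distances from $A$ to the negative and positive semidefinite cones, so they are 1-Lipschitz in $A$. Lemma 1.1, applied to $F_k$ and to $-F_k$, therefore gives for either sign

$$e^{-c_0k^3}b_k\le\|(r^k\nabla^2F_k)_\pm\|_2\le\|(\nabla^2g)_\pm\|_2+\sum_{j\ne k}jb_j.\tag{3.12}$$

Under (F.2), $g$ is convex, so $(\nabla^2g)_-=0$ and the lemma follows.

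Under (F.1), $g$ is positive. It is also log-concave, because marginals of log-concave functions are log-concave (Prékopa (1973)). Thus $g\nabla^2g\preceq\nabla g\nabla g^T$, which may be written

$$\mu\nabla^2g\preceq\nabla g\nabla g^T-(g-\mu)\nabla^2g.$$

Consequently

$$\mu\|(\nabla^2g)_+\|_2\le\|\nabla g\|_4^2+\|g-\mu\|_4\|\nabla^2g\|_4.$$

By hypercontractivity (Janson (1997), Chapter 5), an array $A$ with entries in the $l$th chaos satisfies $\|A\|_4\le3^{l/2}\|A\|_2$. So each of the three norms on the right is at most $\sum_{j\ge1}j3^{j/2}b_j\le\sum_{j\ge1}3^jb_j$. Substitution in (3.12) gives (3.2), and Theorem 1 is proved.

## 4. PROOF OF THEOREM 2

Let $F$ be the indicator of $C_n$, and let $\Pi=E[F(\xi)\mid\xi_\rho]-EF(\xi)$. The supremum in (d) equals $\frac12E|\Pi|$. Since $|\Pi|\le1$ and $E\Pi^2=\Gamma_{\rho^2}(C_n)$,

$$\Gamma_{\rho^2}(C_n)\le E|\Pi|\le\Gamma_{\rho^2}(C_n)^{1/2}.$$

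Theorem 1 now shows that (a), (d) and (e) are equivalent.

Next assume (e). Let $Q$ have degree at most $D$, with $EQ(\xi)^2=1$. The inequality of Carbery and Wright (2001) states that $P[|Q(\xi)|\le\epsilon]\le c_2D\epsilon^{1/D}$ for an absolute constant $c_2$. The chaos expansion gives $E(Q(\xi)-Q(\xi_\rho))^2\le2D(1-\rho)$. So if a set $A$ is determined by the signs of $J$ such polynomials,

$$P[1_A(\xi)\ne1_A(\xi_\rho)]\le J\big(c_2D\epsilon^{1/D}+2D(1-\rho)\epsilon^{-2}\big).$$

The right side does not depend on $n$ or $A$, and it can be made arbitrarily small by choosing first $\epsilon$ and then $\rho$. It bounds the difference between the covariances of $F(\xi)$ with $1_A(\xi)$ and with $1_A(\xi_\rho)$. Thus (e) implies (c), and (c) contains (b).

Finally, let $\beta_n$ be the supremum in (b), and suppose $\Delta=\Delta(C_n)>0$. The polynomial $Q=(F_1+F_2)/\Delta$ has mean zero and variance one. By Fubini's theorem and Chebyshev's inequality,

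$$\Delta=\operatorname{Cov}(F,Q)=\int_{-\infty}^\infty\operatorname{Cov}(F,1_{\{Q>s\}})\,ds\le\int_{-\infty}^\infty\min(\beta_n,s^{-2})\,ds=4\beta_n^{1/2}.$$

So (b) implies (a).

## 5. PROOF OF THEOREM 3

Proposition 2.1 of Chernozhukov, Chetverikov and Kato (2017) will be used in the following form. Under (g.1), let $S_l$ have coordinates $l^{-1/2}\sum_{i\le l}g_j(X_i)$, and let $G$ be centered Gaussian with the same covariance. Then, uniformly over rectangles $R\subset\mathbb R^N$,

$$|P[S_l\in R]-P[G\in R]|\le c_3\big(B_n^2\log^7(Nl)/l\big)^{1/6},\tag{5.1}$$

where $c_3$ is absolute.

Let $\rho^2=n'/n$, and define

$$\Psi(s)=P\big[\rho s+(1-\rho^2)^{1/2}G\in[-u,u]^N\big].$$

By (5.1), applied to the last $n-n'$ observations,

$$P[\mathcal E\mid X_1,\ldots,X_{n'}]=\Psi(S_{n'})+O(\epsilon_n),$$

with a nonrandom bound on the error. Now $\Psi(s)$ is the probability that $s$ lies in a certain random rectangle. The same is true of $\Psi(s)^2$, since the intersection of two independent copies is again a rectangle. Conditioning on the rectangle and using (5.1) gives

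$$E\Psi(S_{n'})^i=E\Psi(G)^i+O(\epsilon_n),\qquad i=1,2.$$

Since $\operatorname{Var}\Psi(G)=\Gamma_{\rho^2}(C)$, this proves (2.3). The stated equivalence follows from Theorem 1.

To prove (2.4), note that $C$ is symmetric, so the first term in (2.1) vanishes. Let $M=E[1_C(\xi)(I-\xi\xi^T)]$, and let $A$ be symmetric with $\|A\|=1$. By the divergence theorem,

$$\langle M,A\rangle=\int_{\partial C}\langle Ax,e(x)\rangle\,\varphi_d(x)\,d\sigma(x),$$

where $e(x)$ is the outer normal, $\varphi_d$ is the density of $\xi$, and $\sigma$ is surface measure. The boundary lies in the hyperplanes $\langle v_j,x\rangle=\pm u$. On each of these, $\varphi_d\,d\sigma$ is $\varphi(u)$ times the law of $\pm uv_j$ plus a standard normal vector in $v_j^\perp$. Hence

$$\langle M,A\rangle\le2\varphi(u)\sum_j\big(u\,|v_j^TAv_j|+\|Av_j\|\big).$$

The matrix $\Lambda=N^{-1}\sum_jv_jv_j^T$ has norm $\bar r$. Therefore

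$$N^{-1}\sum_j|v_j^TAv_j|\le\langle A_++A_-,\Lambda\rangle\le\bar r,\qquad N^{-1}\sum_j\|Av_j\|\le\langle A^2,\Lambda\rangle^{1/2}\le\bar r^{1/2}.$$

Taking the supremum over $A$ gives (2.4), and Theorem 3 is proved.

### An illustration

Let $f$ be bounded, and bounded away from zero on a neighborhood of $[a,b]$. Let $K$ be bounded, supported in $[-1,1]$, and of integral one. Fix $A,\gamma>0$, and take at most $(\log n)^A$ candidate bandwidths in $[n^{-1+\gamma},n^{-\gamma}]$.

For each candidate, let $\mathcal E_h$ be the event that $\hat f(x,h)$ is within $u_h$ standard deviations of its mean at $N_h$ equally spaced points spanning $[a,b]$. Suppose that

$$h^{-1}\le N_h\le n^A,\qquad N_h\varphi(u_h)(1+u_h)\le(\log n)^A.$$

The last condition holds for Bonferroni values when $A>1$ and $n$ is large.

The variance of $K((x-X_1)/h)$ is of exact order $h$, so $B_n=O(h^{-1/2})$. Points more than $2h$ apart have correlation $O(h)$, and the other pairs form a fraction $O(h)$ of all pairs. Thus $\bar r=O(h^{1/2})$. By (2.4), both $\Delta(C)$ and $\epsilon_n$ are bounded by a negative power of $n$, uniformly in $h$.

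By (2.2) and (2.3), the standard deviation of $P[\mathcal E_h\mid X_1,\ldots,X_{n'}]$ is $O(\exp\{-c'(\log n)^{1/5}\})$ for some $c'>0$. These standard deviations sum to $o(1)$ over the candidates. So for any candidate $\hat h$ selected from $X_1,\ldots,X_{n'}$,

$$P[\mathcal E_{\hat h}]=\sum_hP[\hat h=h]\,P[\mathcal E_h]+o(1).$$

This applies in particular to the maximizer of Marron's cross-validated likelihood for that part of the sample, even though the band is computed from all $n$ observations.
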